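\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,latexsym}
\usepackage{algorithm}
\usepackage[noadjust]{cite}

\newcommand{\hN}{\mathcal{N}}
\newcommand{\hT}{\mathcal{T}}
\newcommand{\hH}{\mathcal{H}}
\newcommand{\hL}{\mathcal{L}}
\newcommand{\hB}{\mathcal{B}}
\newcommand{\hP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Tight Bound for Online Demand Shaping\\ with Non-Interruptible Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online demand shaping flattens the traffic of a network by scheduling deferrable applications (DAs) as they arrive. Some DAs must run at a fixed rate without interruption. In the performance bound of Zhou and Chen, these add a term of order $1/N$ to the variance of the average traffic profile, where $N$ is the number of DAs. We design an online algorithm that reduces this term to at most $K\rho^2/N^2$, where $K$ is the number of distinct durations and $\rho$ is the largest rate. The terms due to prediction error stay the same, and no online policy has a smaller expected variance than these terms. The algorithm rests on a scheme that rounds any fractional online schedule, for arbitrary rates, arrival times and deadlines. We also prove that the order $K\rho^2/N^2$ is optimal, even when valley filling is possible, the base traffic is known, and the offline optimum is $O(\rho^2/N^2)$. When each duration has a single rate, we obtain the exact worst-case constant, which is $1/4$.
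\end{abstract}

\begin{IEEEkeywords}
Demand shaping, online algorithm, dependent rounding, lower bound, martingale, non-interruptible applications.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

A cellular network is built for its busiest hour, although part of the traffic in that hour could wait. Demand shaping moves such traffic to quieter times. The applications that can wait, called deferrable applications (DAs), are of two kinds. A \emph{continuous} DA, such as a backup, can be slowed down or paused. A \emph{discrete} DA, such as a video session, can only be postponed: once started, it runs at a fixed rate to its end. The operator must commit to these starts without knowing the traffic to come.

Zhou and Chen \cite{ZC} study the problem of minimizing the time variance of the average traffic profile of $N$ DAs over $T$ timeslots. Their main online result \cite[Theorem~5]{ZC} assumes that the valleys of the predicted traffic can always be filled. It bounds the expected gap between their online and offline algorithms by
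\begin{equation}\label{eq:old}
\frac{2}{TN^2}\sum_{n\ \mathrm{discrete}}\|p_n\|_2^2+\frac{\Gamma}{N^2}.
\end{equation}
Here $p_n$ is the rate profile of DA $n$, and $\Gamma$, given in \eqref{eq:gamma2} below, accounts for prediction error. The first term is the cost of discreteness. Every discrete DA contributes to it, so \eqref{eq:old} allows the total traffic to fluctuate by an amount of order $\sqrt N$ even when $\Gamma=0$.

In this paper, we determine the worst-case order of this cost. Let the discrete DAs have $K$ distinct durations, the longest being $L$, and let $\rho_l\le\rho$ bound the rates of those with duration $l$. Under the same valley-filling assumption, we give an online algorithm whose expected gap to the offline optimum is at most
\begin{equation}\label{eq:new}
\frac{1}{N^2}\sum_{l}\rho_l^2+\frac{\Gamma}{N^2}\ \le\ \frac{K\rho^2+\Gamma}{N^2}
\end{equation}
(Theorem~\ref{thm:main}). Each duration is now charged once, however many DAs share it.

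Specifically, we run a fractional controller and round its decisions one timeslot at a time. Two difficulties arise. A DA that is held back now may later be forced to start by its deadline, and DAs with different rates cannot simply be exchanged. We handle the first by reassigning the fractional starts within each duration in deadline order, which makes the partly started DAs form a stack. We handle the second by coupling each DA that enters the stack against the total rounding error of those below it. The rounded traffic is unbiased, and its variance in every timeslot is at most $\sum_l\rho_l^2$. This step needs neither valley filling nor a prediction model (Theorem~\ref{thm:round}).

We then show that \eqref{eq:new} is tight. We construct traffic with $L=5K$ that a fractional online policy flattens exactly, and that an offline schedule flattens to variance $O(\rho^2/N^2)$. Yet every feasible online policy has expected variance $\Omega(K\rho^2/N^2)$ on it (Theorem~\ref{thm:lower}). If each duration has a single rate, the first term of \eqref{eq:new} improves by a factor of four, and the resulting constant is optimal (Theorem~\ref{thm:const}). Table~\ref{tab:cmp} collects the bounds.

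Section~\ref{sec:rw} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:round} develops the rounding scheme, which Section~\ref{sec:online} applies to demand shaping. The lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:num} works out two examples, and Section~\ref{sec:concl} closes with open questions.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||l|l|l||}
\hline
Result & Information & Cost of discreteness, multiplied by $N^2$\\
\hline
Zhou and Chen \cite{ZC} & online & $\frac2T\sum_n\|p_n\|_2^2$, which can equal $2NL\rho^2/T$\\
Shapley--Folkman estimate \cite{BLOPW} & offline & $O(\min\{N,T\}L\rho^2/T)$\\
Theorem~\ref{thm:main} & online & at most $K\rho^2$, where $K\le L$\\
Theorem~\ref{thm:lower} & online & $\Omega(K\rho^2)$ for every policy, in the worst case\\
\hline
\end{tabular}
\caption{Bounds on the cost of discrete DAs.}\label{tab:cmp}
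\end{table}

\section{Related Work and Issues}\label{sec:rw}

The model and the question come from \cite{ZC}, which builds on two papers about electric loads. Gan \emph{et al.} \cite{GTL} schedule discrete loads offline by independent randomization. Gan \emph{et al.} \cite{GWTCL} analyze shrinking horizon control of continuous loads. We use their controller, and the formula \eqref{eq:gamma2} is theirs. Further online results for continuous loads appear in \cite{CGLW,NFW}. For discrete loads in this model, we know of no online bound better than \eqref{eq:old}.

More is known offline. Dahlin and Jain \cite{DJ} show that a convex relaxation for non-interruptible loads becomes exact in the large population limit, and Davoudi \emph{et al.} \cite{DCQ} round such a relaxation with a vanishing loss per load. Bonnans \emph{et al.} \cite{BLOPW} obtain a relaxation gap of order $N^{-2}$ for general aggregative problems from the Shapley--Folkman lemma; see \cite{DPOSB} for recent algorithms. The Shapley--Folkman approach needs the whole fractional solution before it fixes any decision. For $N\ge T$, our bound matches the order of its estimate without this information, and improves on it when $K\ll L$.

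Our scheme is a form of online dependent rounding. Naor \emph{et al.} \cite{NSW} round an unweighted sequence online, preserving its marginals and, up to rounding, its prefix sums. He \cite{He} considers unit jobs whose timeslots are reserved on arrival, and shows that preserving all marginals under hard capacities can be impossible already for slack three. We preserve only the expected traffic of each duration, and we fix a start only when it occurs. Offline roundings of weighted items with error of the order of the largest weight are given in \cite{MSW,LR}.

Several of our tools are classical. Alizadeh \emph{et al.} \cite{AST} group deferrable loads into queues by profile. Lemma~\ref{lem:edf} is the usual argument for earliest-deadline-first scheduling \cite{Horn}, and our rule for equal rates is systematic sampling \cite{Madow}. Our rule for unequal rates combines the distributional transform \cite{Rus} with the opposite ordering of summands used in rearrangement methods \cite{PR}. What we add is the use of the stack structure, which lets this coupling be maintained online under arbitrary deadlines, together with the matching lower bound.

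Two issues of scope should be noted. Our bound is for a new algorithm, and we do not claim it for the algorithm of \cite{ZC}. Also, our coordinator must be told the rate, duration and deadline of each discrete DA, whereas in \cite{ZC} it receives only proposed profiles.

\section{System Model and Problem Formulation}\label{sec:model}

Time is slotted and indexed by $\hT=\{1,\dots,T\}$. We write $\one_A$ for the indicator vector of a set $A$ of timeslots and $\one\{\cdot\}$ for the indicator of a condition. Table~\ref{tab:not} lists the main symbols.

\begin{table}[t]
\centering
\begin{tabular}{||c|l||}
\hline
$\hN',\ \hN''$ & continuous DAs, discrete DAs\\
$t_n^a,\ t_n^s$ & arrival time and latest start time of DA $n$\\
$r_n,\ l_n$ & rate and duration of discrete DA $n$\\
$\hL,\ K$ & set of durations and its size\\
$\rho_l$ & bound on the rates of DAs with duration $l$\\
$u_n(t)$ & fraction of DA $n$ that a relaxed policy starts at $t$\\
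$v_n,\ \theta_n$ & progress and threshold of DA $n$ in the rounding\\
$y,\ d$ & total profile and average profile $y/N$\\
$\tilde y,\ \hat y$ & total profile before and after rounding\\
$R,\ \Gamma$ & cost of discreteness, cost of prediction error\\
\hline
\end{tabular}
\caption{Notation.}\label{tab:not}
\end{table}

\subsection{Non-Deferrable and Deferrable Applications}

Traffic that cannot be deferred forms the base profile $b\in\mathbb{R}^T$. Each DA $n$ arrives at a time $t_n^a$ and must receive a profile $p_n\ge0$ of total volume $P_n$. For a continuous DA $n\in\hN'$, the constraints are
\[
\underline p_n(t)\le p_n(t)\le\overline p_n(t),\ \ t\in\hT,\qquad \sum_{t\in\hT}p_n(t)=P_n .
\]
We assume they can be met, and that $\overline p_n$ vanishes before the arrival and after the deadline.

A discrete DA $n\in\hN''$ has a rate $r_n>0$ and an integer duration $l_n\ge1$, so $P_n=r_nl_n$. We express its deadline through a latest start time $t_n^s$, with $t_n^a\le t_n^s\le T-l_n+1$. Its profile must be one of
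\[
f_{n,s}=r_n\one_{[s,\,s+l_n-1]},\qquad t_n^a\le s\le t_n^s .
\]

Let $\hL$ be the set of durations that can occur, and let $K=|\hL|$. The discrete DAs of duration $l$ form \emph{pool} $l$, and their rates are at most $\rho_l$. A pool is \emph{single-rate} if all its rates are known in advance to equal $\rho_l$. Define
\begin{equation}\label{eq:R}
R=\sum_{l\in\hL}\kappa_l\rho_l^2,\qquad
\kappa_l=\begin{cases}1/4,&\text{if pool $l$ is single-rate},\\ 1,&\text{otherwise}.\end{cases}
\end{equation}
Thus $R\le K\rho^2$, where $\rho=\max_l\rho_l$.

\subsection{Problem Formulation}

The total profile is $y=b+\sum_np_n$, and the average profile is $d=y/N$. If the number of DAs is random, $N$ stands for a fixed normalizing constant, such as its mean. The objective is
\[
V(d)=\frac1T\sum_{t\in\hT}\Big(d(t)-\frac1T\sum_{\tau\in\hT}d(\tau)\Big)^2 .
\]
This is a nonnegative quadratic form with $V(x)\le\|x\|_2^2/T$. Since $V(d)=V(y)/N^2$, we mostly work with $y$.

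The traffic is random and does not react to the schedule. A filtration $\hH_0\subseteq\dots\subseteq\hH_T$ describes what is known about it. In particular, $\hH_t$ determines $b(1),\dots,b(t)$ and the parameters of all DAs with $t_n^a\le t$. We assume that each $b(t)$ and $\sum_nP_n$ have finite second moments.

An \emph{online policy} chooses, in each timeslot $t$, the current rates of the continuous DAs and the discrete DAs that start. It may use $\hH_t$ and a random seed independent of $\hH_T$, and it must meet all constraints. If it produces the average profile $\hat d$, its gap is
\[
G^{\mathrm{on}}=E\big[V(\hat d)-V(d^{\mathrm{opt}})\big],
\]
where $d^{\mathrm{opt}}=y^{\mathrm{opt}}/N$ belongs to the best feasible schedule in hindsight. The gap in \cite{ZC} is measured against the output of a particular offline algorithm, so it is at most $G^{\mathrm{on}}$.

\section{Online Rounding Algorithm}\label{sec:round}

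In this section, we turn an arbitrary fractional online schedule into a feasible one.

\subsection{Convex Relaxation}

A \emph{relaxed online policy} may start a discrete DA in pieces. In timeslot $t$ it chooses fractions $u_n(t)\ge0$, which vanish outside $[t_n^a,t_n^s]$ and satisfy $\sum_tu_n(t)=1$. DA $n$ then has the profile $\sum_su_n(s)f_{n,s}$. Continuous DAs are treated as before. All decisions in timeslot $t$ are $\hH_t$-measurable, and we denote the resulting total profile by $\tilde y$.

Fix such a policy and a pool $l$. Until the end of Section~\ref{sec:feas}, sums over DAs range over this pool. Put
\[
w(t)=\sum_nr_nu_n(t),\qquad W(t)=\sum_{\tau\le t}w(\tau),
\]
with $W(t)=0$ for $t\le0$. The relaxed traffic of the pool in timeslot $t$ is $W(t)-W(t-l)$. It does not depend on how $w(t)$ is divided among the DAs, so we are free to divide it differently.

\subsection{Randomized Scheme}

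Order the DAs of the pool by increasing $t_n^s$, breaking ties by order of arrival and then by index. Each DA has a \emph{progress} $v_n\in[0,1]$, initially zero. It is \emph{open} if $0<v_n<1$ and \emph{complete} if $v_n=1$. We spend $w(t)$ on raising the progress of DAs in this order. A DA actually starts when its progress first exceeds a random threshold $\theta_n\in[0,1)$. The current rounding error is
\begin{equation}\label{eq:eps}
\varepsilon=\sum_{n:\,v_n>0}r_n\big(\one\{\theta_n<v_n\}-v_n\big).
\end{equation}
Only open DAs contribute to this sum.

The threshold of DA $n$ is drawn just before its progress is first raised. Let $O_n$ be the set of open DAs at that moment, and let $Z_n$ be the value of $\varepsilon$ at that moment.

\emph{General rule.} Regard $Z_n$ as a function of the seed, with the traffic held fixed. Let $z_1<\dots<z_q$ be the values it takes with positive probability. Divide $[0,1)$ from left to right into half-open intervals $I_1,\dots,I_q$ whose lengths are these probabilities. If $Z_n=z_j$, draw $\theta_n$ uniformly from $I_j$, using fresh randomness. A pool that is behind its relaxed schedule thus gives the new DA a low threshold.

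\emph{Single-rate rule.} Draw one uniform $\omega\in[0,1)$ for the whole pool, and set $\theta_n=(\omega-\sum_{k\in O_n}v_k)\bmod1$.

Algorithm~\ref{alg:round} states the procedure. Different pools use independent randomness.

\begin{algorithm}[t]
\caption{Pooled Rounding (for pool $l$)}\label{alg:round}
In timeslot $t$, add the new arrivals to the pool and set the budget $w\leftarrow w(t)$. While $w>0$, perform the following \emph{step}:
\begin{enumerate}
\item Let $n$ be the first DA in the order that has arrived and is not complete. We say that the step \emph{serves} $n$.
\item If $v_n=0$, draw $\theta_n$. Use the single-rate rule if the pool is single-rate, and the general rule otherwise.
\item With $\Delta=\min\{1-v_n,\,w/r_n\}$, set $v_n\leftarrow v_n+\Delta$ and $w\leftarrow w-r_n\Delta$.
\item If $\theta_n<v_n$ and DA $n$ has not started, start it in timeslot $t$.
\end{enumerate}
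\end{algorithm}

\subsection{Feasibility and Rounding Error}\label{sec:feas}

Fix a realization of the traffic. The sequence of steps and all progress values are then fixed, because they do not involve the thresholds. Write $v_n(t)$ and $\varepsilon(t)$ for the values at the end of timeslot $t$, and set them to zero for $t\le0$.

\begin{lemma}\label{lem:edf}
Algorithm~\ref{alg:round} always spends its budget, so that $\sum_nr_nv_n(t)=W(t)$. Every DA $n$ starts exactly once, in a timeslot of $[t_n^a,t_n^s]$.\hfill$\Box$
\end{lemma}
\begin{IEEEproof}
We have $W(t)\le\sum_{n:\,t_n^a\le t}r_n$, so an incomplete DA is available whenever budget remains. Each step completes a DA or exhausts the budget. This proves the first claim.

Since $0\le\theta_n<1$, the second claim follows once we show $v_n(t_n^s)=1$. Suppose that $v_n(t_n^s)<1$, and let $\hB=\{k:t_k^s\le t_n^s\}$. Let $t_0$ be the largest $t\in\{0,\dots,t_n^s\}$ such that $v_k(t)=1$ for all $k\in\hB$ with $t_k^a\le t$. Then $t_0<t_n^s$, and $n$ belongs to $\hB'=\{k\in\hB:t_k^a>t_0\}$.

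Throughout each timeslot of $(t_0,t_n^s]$, some member of $\hB$ has arrived and is incomplete. Members of $\hB$ precede all other DAs, so every step in these timeslots serves a member of $\hB$. By the choice of $t_0$, that member lies in $\hB'$. Hence
\[
W(t_n^s)-W(t_0)=\sum_{k\in\hB'}r_kv_k(t_n^s)<\sum_{k\in\hB'}r_k .
\]
But the relaxed policy starts every $k\in\hB'$ entirely within $(t_0,t_n^s]$. The left side is therefore at least $\sum_{k\in\hB'}r_k$, a contradiction.
\end{IEEEproof}

The next lemma says that the open DAs form a stack.

\begin{lemma}\label{lem:stack}
From the first step that serves $n$ until $n$ is complete, no member of $O_n$ is served. At every step that serves $n$, the open DAs other than $n$ are exactly those of $O_n$. Consequently, after each such step,
\begin{equation}\label{eq:stack}
\varepsilon=Z_n+r_n\big(\one\{\theta_n<v_n\}-v_n\big).
\end{equation}
\hfill$\Box$
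\end{lemma}
\begin{IEEEproof}
When $n$ was first served, the members of $O_n$ had arrived and were incomplete. So $n$ precedes them, which gives the first claim. Any other DA served between that step and a later step serving $n$ must precede $n$. It is therefore complete by the time $n$ is served again. This gives the second claim, and \eqref{eq:stack} follows from \eqref{eq:eps}.
\end{IEEEproof}

By Lemma~\ref{lem:edf}, the DAs started by time $t$ have total rate $W(t)+\varepsilon(t)$. The actual traffic of the pool in timeslot $t$ thus exceeds its relaxed traffic by
\[
e_l(t)=\varepsilon(t)-\varepsilon(t-l).
\]

\begin{lemma}\label{lem:range}
For each $t$, the random variable $e_l(t)$ has mean zero. It lies almost surely in an interval of length $2\sqrt{\kappa_l}\,\rho_l$ that does not depend on the seed.\hfill$\Box$
\end{lemma}
\begin{IEEEproof}
Under either rule, each $\theta_n$ is uniform on $[0,1)$. So every term of \eqref{eq:eps} has mean zero, and so does $e_l(t)$.

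Consider the general rule. We show by induction on the steps that any two possible values of $\varepsilon$ differ by at most $\rho_l$. Initially $\varepsilon=0$. Take a step that serves $n$, and let $Q$ be the nondecreasing function equal to $z_j$ on $I_j$, so that $Z_n=Q(\theta_n)$. By \eqref{eq:stack}, the error after the step is $\Phi(\theta_n)$, where
\[
\Phi(\theta)=Q(\theta)+r_n\one\{\theta<v_n\}-r_nv_n .
\]
Let $\theta<\theta'$. Since $Z_n$ is an earlier value of $\varepsilon$, the induction hypothesis gives $Q(\theta')-Q(\theta)\in[0,\rho_l]$. The second term of $\Phi$ changes by $0$ or $-r_n$. The two changes have opposite signs, so $|\Phi(\theta')-\Phi(\theta)|\le\rho_l$. This completes the induction. Both $\varepsilon(t)$ and $\varepsilon(t-l)$ lie in fixed intervals of length $\rho_l$, so $e_l(t)$ lies in one of length $2\rho_l$.

Now consider the single-rate rule, and let $U=\sum_kv_k$. We claim that the number of started DAs always equals $\lceil U-\omega\rceil$. Both are zero initially. At a step serving $n$, the quantity $(U-\omega)-(v_n-\theta_n)$ does not change, and it is an integer by Lemma~\ref{lem:stack} and the definition of $\theta_n$. Moreover, $\lceil v_n-\theta_n\rceil=\one\{\theta_n<v_n\}$. The two sides of the claim therefore increase by the same amount. As $U=W(t)/\rho_l$ at the end of timeslot $t$, the number of DAs running in that timeslot is
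\[
\lceil W(t)/\rho_l-\omega\rceil-\lceil W(t-l)/\rho_l-\omega\rceil .
\]
This is the floor or the ceiling of $(W(t)-W(t-l))/\rho_l$. So $e_l(t)$ lies in a fixed interval of length $\rho_l$.
\end{IEEEproof}

\begin{remark}
The general rule is cheap to implement online. If $O_n$ is empty, then $Z_n=0$. Otherwise, let $k$ be its most recently opened member. Lemma~\ref{lem:stack} gives $O_n=O_k\cup\{k\}$ and $Z_n=Z_k+r_k(\one\{\theta_k<v_k\}-v_k)$. The law of $Z_n$ is obtained from that of $Z_k$ by splitting at most one atom, shifting the two parts and merging two sorted lists. It thus has at most $|O_n|+1$ atoms. At most one DA of the pool becomes open in each timeslot, so $|O_n|\le T$. With a priority queue, the rounding takes $O(T+\log|\hN''|)$ arithmetic operations per DA.\hfill$\Box$
\end{remark}

\subsection{Performance Analysis of the Rounding Algorithm}

Run Algorithm~\ref{alg:round} in every pool, and give each continuous DA the rates chosen by the relaxed policy. Denote the resulting total profile by $\hat y$.

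\begin{theorem}\label{thm:round}
For every relaxed online policy, this procedure is an online policy. For all $t\in\hT$ and $x>0$,
\begin{gather}
E[\hat y(t)\mid\hH_T]=\tilde y(t),\qquad E\big[(\hat y(t)-\tilde y(t))^2\mid\hH_T\big]\le R,\label{eq:var}\\
\Pr\big[\|\hat y-\tilde y\|_\infty\ge x\mid\hH_T\big]\le2T\exp\big(-x^2/(2R)\big),\label{eq:tail}\\
E[V(\hat y)\mid\hH_T]\le V(\tilde y)+R.\label{eq:V}
\end{gather}
\hfill$\Box$
\end{theorem}
\begin{IEEEproof}
The steps in timeslot $t$ use only the seed and the arrivals and relaxed decisions up to $t$. Feasibility is Lemma~\ref{lem:edf}. Given $\hH_T$, the difference $\hat y(t)-\tilde y(t)=\sum_le_l(t)$ is a sum of independent variables of mean zero. A variable confined to an interval of length $c$ has variance at most $c^2/4$, so Lemma~\ref{lem:range} gives \eqref{eq:var}.

By Hoeffding's inequality \cite{Hoef}, a sum $S$ of independent mean-zero variables confined to intervals of lengths $c_l$ satisfies $\Pr[|S|\ge x]\le2\exp(-2x^2/\sum_lc_l^2)$. Here $\sum_lc_l^2=4R$, and a union bound over $t$ gives \eqref{eq:tail}.

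Finally, $V$ is a quadratic form and $\hat y$ is unbiased. Hence $E[V(\hat y)\mid\hH_T]=V(\tilde y)+E[V(\hat y-\tilde y)\mid\hH_T]$, and the last term is at most $R$ by \eqref{eq:var}.
\end{IEEEproof}

Conversely, averaging an online policy over its seed gives a relaxed online policy, and by Jensen's inequality this does not increase $E[V(d)]$. We obtain the following.

\begin{corollary}\label{cor:opt}
Let $J$ and $\tilde J$ be the infima of $E[V(d)]$ over online policies and over relaxed online policies, respectively. For every traffic model, $\tilde J\le J\le\tilde J+R/N^2$.\hfill$\Box$
\end{corollary}

\begin{remark}\label{rem:few}
With very few DAs, the first term of \eqref{eq:old} can be smaller than $R/N^2$. A variant covers this case too. As DAs of duration $l$ arrive, keep the running total of $\|p_n\|_2^2=r_n^2l$, including the newest DA. While this total is at most $T\kappa_l\rho_l^2$, give the new DA an independent uniform threshold, and start it when $\sum_{\tau\le t}u_n(\tau)$ first exceeds that threshold. Pool all later DAs. An independently rounded DA is unbiased and adds at most $\|p_n\|_2^2$ to $E[\|\hat y-\tilde y\|_2^2\mid\hH_T]$. So duration $l$ adds at most $2\min\{T\kappa_l\rho_l^2,\sum_{n:\,l_n=l}\|p_n\|_2^2\}$ in all. For this variant, \eqref{eq:V} holds with $R$ replaced by
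\[
2\min\Big\{R,\ \frac1T\sum_{n\in\hN''}\|p_n\|_2^2\Big\},
\]
which, divided by $N^2$, never exceeds the first term of \eqref{eq:old}.\hfill$\Box$
\end{remark}

\section{Online Demand Shaping Algorithm}\label{sec:online}

We now choose the relaxed policy and bound the resulting gap.

\subsection{Online Algorithm}

We use the relaxed shrinking horizon controller of \cite{GWTCL,ZC}. In timeslot $t$, it forms the prediction $b_t=E[b\mid\hH_t]$ and represents future arrivals by a virtual profile $q$. It then solves
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_{p,\,q}\quad&\sum_{\tau=t}^T\Big(b_t(\tau)+q(\tau)+\sum_{n:\,t_n^a\le t}p_n(\tau)\Big)^2\\
\text{s.t.}\quad&\text{each $p_n$ is a relaxed profile of DA $n$ that agrees with the relaxed decisions before $t$},\\
&q\ge0,\qquad q(t)=0,\qquad\sum_{\tau=t}^Tq(\tau)=E\Big[\sum_{n:\,t_n^a>t}P_n\,\Big|\,\hH_t\Big].
\end{aligned}
\end{equation}
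This is a convex quadratic program whose constraints separate across DAs. Algorithm~\ref{alg:online} combines it with the rounding. The controller keeps its own fractional state and never sees the actual starts, which is why Theorem~\ref{thm:round} applies.

\begin{algorithm}[t]
\caption{Pooled Online Demand Shaping}\label{alg:online}
In timeslot $t$:
\begin{enumerate}
\item Solve \eqref{eq:mpc}. Record the current rates $p_n(t)$, $n\in\hN'$, and the current fractions $u_n(t)$, $n\in\hN''$, as the relaxed decisions.
\item Each continuous DA transmits at rate $p_n(t)$.
\item The coordinator runs Algorithm~\ref{alg:round} in each pool and notifies the discrete DAs that start.
\end{enumerate}
\end{algorithm}

\subsection{Performance Analysis of the Online Algorithm}

Let $Y=\sum_tb(t)+\sum_nP_n$ be the total volume, and let $M_t=E[Y\mid\hH_t]$. Define the \emph{valley-filling level} recursively by
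\begin{equation}\label{eq:C}
C(t)=\frac{1}{T-t+1}\Big(M_t-\sum_{\tau<t}C(\tau)\Big).
\end{equation}
The profile planned in \eqref{eq:mpc} has volume $M_t-\sum_{\tau<t}\tilde y(\tau)$ on $[t,T]$. If every plan is flat, induction gives $\tilde y=C$. This consequence is all we need from the valley-filling assumption of \cite{GWTCL} and \cite[Assumption~1]{ZC}.

\begin{assumption}\label{ass:vf}
The relaxed online policy being rounded satisfies $\tilde y(t)=C(t)$ for all $t\in\hT$.\hfill$\Box$
\end{assumption}

We measure prediction error by
\begin{equation}\label{eq:gamma}
\Gamma=\frac1{T^2}\sum_{t=2}^T\frac{t-1}{T-t+1}\,E\big[(M_t-M_{t-1})^2\big].
\end{equation}
The prediction model of \cite{GWTCL,ZC}, stated next, serves only to evaluate $\Gamma$.

\begin{assumption}\label{ass:filter}
The base traffic is $b(t)=\bar b(t)+\sum_{s=1}^t\eta(s)\psi(t-s)$, with $\bar b$ and $\psi$ deterministic. The noise $\eta(t)$ is observed at time $t$ and has mean $0$ and variance $\delta^2$. The arriving volume $a(t)=\sum_{n:\,t_n^a=t}P_n$ has variance $\sigma^2$. For each $t$, the variables $\eta(t)$, $a(t)$ and the past $\hH_{t-1}$ are independent.\hfill$\Box$
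\end{assumption}

Put $\Psi(t)=\sum_{s=0}^t\psi(s)$. Under Assumption~\ref{ass:filter}, $M_t-M_{t-1}=a(t)-E[a(t)]+\eta(t)\Psi(T-t)$. Substituting in \eqref{eq:gamma} and reversing the order of summation gives
\begin{equation}\label{eq:gamma2}
\Gamma=\frac{\sigma^2}{T}\sum_{t=2}^T\frac1t+\frac{\delta^2}{T^2}\sum_{t=0}^{T-1}\Psi^2(t)\,\frac{T-t-1}{t+1}.
\end{equation}
These are the two prediction terms of \cite[Theorem~5]{ZC}.\footnote{There the arrival variance is written $(\delta\lambda)^2$, and the two terms appear without the factor $N^{-2}$. We measure both variances in units of total traffic, which produces that factor in \eqref{eq:old} and \eqref{eq:new} alike.}

The next lemma shows that minimizing the variance online is the same as tracking $C$. It needs neither assumption. The martingale property behind it is familiar from consumption smoothing \cite{Hall}.

\begin{lemma}\label{lem:pyth}
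The total profile $y$ of any online policy, relaxed or not, satisfies
\[
E[V(y)]=\Gamma+\frac1TE\big[\|y-C\|_2^2\big].
\]
\hfill$\Box$
\end{lemma}
\begin{IEEEproof}
For $t\ge2$, equation \eqref{eq:C} at $t-1$ gives $(T-t+1)C(t-1)=M_{t-1}-\sum_{\tau<t}C(\tau)$. Hence
\[
C(t)-C(t-1)=\frac{M_t-M_{t-1}}{T-t+1},
\]
and $C$ is a martingale. Write $C=C(1)\one_{\hT}+\sum_{t\ge2}(C(t)-C(t-1))\one_{[t,T]}$. The increments are orthogonal and $V(\one_{[t,T]})=(t-1)(T-t+1)/T^2$, so $E[V(C)]=\Gamma$.

Since $M_T=Y$, equation \eqref{eq:C} at $T$ gives $\sum_tC(t)=Y$. Thus $x=y-C$ sums to zero, and
\[
V(y)=V(C)+\frac2T\langle C,x\rangle+\frac1T\|x\|_2^2 .
\]
The value $x(t)$ is determined by $\hH_t$ and the seed, and the seed is independent of $\hH_T$. Therefore $E[C(t)x(t)]=E[C(T)x(t)]$. Summing over $t$ gives $E\langle C,x\rangle=0$.
\end{IEEEproof}

We can now state the main result. Let $\hat d=\hat y/N$.

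\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:vf}, Algorithm~\ref{alg:online} satisfies
\begin{equation}\label{eq:main}
G^{\mathrm{on}}\ \le\ E[V(\hat d)]\ \le\ \frac{R+\Gamma}{N^2}\ \le\ \frac{K\rho^2+\Gamma}{N^2}.
\end{equation}
If Assumption~\ref{ass:filter} also holds, $\Gamma$ is given by \eqref{eq:gamma2}. Moreover, every online policy has $E[V(d)]\ge\Gamma/N^2$, so the algorithm is within $R/N^2$ of the best online policy.\hfill$\Box$
\end{theorem}
\begin{IEEEproof}
Assumption~\ref{ass:vf} and Lemma~\ref{lem:pyth} give $E[V(\tilde y)]=\Gamma$. Taking expectations in \eqref{eq:V} yields $E[V(\hat y)]\le\Gamma+R$. Since $V(d^{\mathrm{opt}})\ge0$, we obtain \eqref{eq:main}. The lower bound is immediate from Lemma~\ref{lem:pyth}.
\end{IEEEproof}

Valley filling enters only through the relaxed policy, so other relaxed policies give bounds without it. We give one example, based on the standard mean-value argument of stochastic programming \cite{Mad}. Suppose that each DA has one of finitely many types, where a type fixes all parameters, including the arrival time. Let $m_k$ be the number of DAs of type $k$, and let $\hP_k$ be the compact convex set of relaxed profiles of that type. Choose $x_k\in\hP_k$ to minimize $V(E[b]+\sum_kE[m_k]x_k)$. Assigning $x_k$ to each arriving DA of type $k$ is a relaxed online policy.

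\begin{corollary}\label{cor:novf}
Suppose that $b$ and the counts $m_k$ are independent and have finite second moments. Then rounding this policy gives
\[
G^{\mathrm{on}}\le\frac{R}{N^2}+\frac1{TN^2}\Big(E\big[\|b-E[b]\|_2^2\big]+\sum_k\mathrm{Var}(m_k)\|x_k\|_2^2\Big).
\]
\hfill$\Box$
\end{corollary}
\begin{IEEEproof}
Here $\tilde y=b+\sum_km_kx_k$ and $E[V(\tilde y)]=V(E[\tilde y])+E[V(\tilde y-E[\tilde y])]$. By independence, the last term is at most $1/T$ times the expression in parentheses. The offline optimum gives type $k$ a total profile in $m_k\hP_k$, whose expectation lies in $E[m_k]\hP_k$ by convexity. Hence $V(E[\tilde y])\le V(E[y^{\mathrm{opt}}])\le E[V(y^{\mathrm{opt}})]$. Now apply \eqref{eq:V}.
\end{IEEEproof}

\section{Lower Bounds}\label{sec:lower}

Algorithm~\ref{alg:round} treats the pools separately. One might hope to do better by canceling errors between pools of similar duration, or by feeding the actual starts back to the controller. In this section, we show that in the worst case no policy gains more than a constant factor.

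\subsection{Optimality of the Order}

\begin{theorem}\label{thm:lower}
Let $K\ge2$ be even, $T\ge8K$, $N\ge KT$ and $\rho>0$. There is a traffic model with $N$ DAs, whose discrete DAs all have rate $\rho$ and have $K$ distinct durations of at most $5K$, such that the following hold.
\begin{enumerate}
\item[(i)] The base traffic and the number and volume of arrivals in each timeslot are deterministic, and some relaxed online policy has a constant total profile. In particular, Assumptions~\ref{ass:vf} and~\ref{ass:filter} hold for this policy, with $\Gamma=0$.
\item[(ii)] In every realization, $V(d^{\mathrm{opt}})\le64\rho^2/N^2$.
\item[(iii)] Every online policy has $E[V(d)]\ge2^{-15}K\rho^2/N^2$.
\end{enumerate}
Consequently, every online policy has $G^{\mathrm{on}}\ge(2^{-15}K-64)\rho^2/N^2$.\hfill$\Box$
\end{theorem}

In the construction, half of each DA should start early and half late, and the late time is revealed only after all early decisions are made. A policy that keeps to these two times accumulates random errors where the DAs stop. A policy that departs from them pays where the DAs start. We have not optimized the constants.

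\begin{IEEEproof}
By scaling, take $\rho=1$.

\emph{Construction and proof of (i).} We first describe a block of $8K$ timeslots, labeled $-K,\dots,7K-1$. For $i,j\in\{1,\dots,K\}$, there is a discrete DA $(i,j)$ with arrival time $-i$, latest start time $2i$ and duration $l_j=3K+2j$. Let $\beta_1,\dots,\beta_K$ be independent, with $\beta_i$ uniform on $\{2i-1,2i\}$. At time $2i-1$ a continuous DA of volume $K/2$ arrives. Its lower and upper rate bounds both equal
\[
g_i=\begin{cases}\frac12\sum_{j=1}^K\one_{\{2i-1+l_j\}},&\text{if }\beta_i=2i-1,\\[2pt] \frac K2\one_{\{2i-1\}},&\text{if }\beta_i=2i.\end{cases}
\]
The filtration is generated by the arrivals, so $\beta_i$ becomes known at time $2i-1$.

The relaxed policy starts half of DA $(i,j)$ at $-i$ and half at $\beta_i$. This is a relaxed online policy. Changing $\beta_i$ from $2i$ to $2i-1$ changes the relaxed traffic of the DAs $(i,1),\dots,(i,K)$ by
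\[
\frac K2\one_{\{2i-1\}}-\frac12\sum_{j=1}^K\one_{\{2i-1+l_j\}},
\]
and it changes $g_i$ by the opposite amount. So the relaxed traffic of all DAs together does not depend on $\beta$.

Place $\lfloor T/(8K)\rfloor$ independent copies of the block side by side. They contain at most $T(K+1)/8\le N$ DAs. Bring the number up to $N$ with discrete DAs of duration $l_1$ that must start in the first timeslot. Finally, choose the deterministic base traffic $b\ge0$ so that $\tilde y$ is constant. Then $Y$ is deterministic and $\tilde y=C$, which proves (i).

For any feasible schedule, $y-\tilde y$ sums to zero, so $V(y)=\|y-\tilde y\|_2^2/T$. From now on we consider one block. Let $e$ be the actual minus the relaxed traffic of its DAs $(i,j)$. Then $e$ equals $y-\tilde y$ on the block, and we extend it by zero to all other integers.

\emph{Proof of (ii).} Divide the indices $i$ into at most eight groups according to the pair $(i\bmod4,\ 2i-\beta_i)$. Within each group, assign signs $\chi_i=\pm1$ alternately in increasing order of $i$. Start DA $(i,j)$ at $-i$ if $\chi_i(-1)^j=1$, and at $\beta_i$ otherwise. Then
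\[
e(t)=\sum_{i=1}^K\chi_i\big(h(t+i)-h(t-\beta_i)\big),\qquad h(x)=\frac12\sum_{j=1}^K(-1)^j\,\one\{0\le x<l_j\}.
\]
Pairing each even $j$ with $j-1$ shows that $h(x)=1/2$ if $3K\le x<5K$ and $x-3K\equiv2$ or $3\pmod4$, and that $h(x)=0$ otherwise.

Fix $t$ and a group. Within the group, $t+i$ is monotone in $i$ and constant modulo $4$. So the members with $h(t+i)\ne0$ are consecutive in the group, and their signs sum to $-1$, $0$ or $1$. The same is true for $h(t-\beta_i)$. Each group therefore contributes at most $1$ to $|e(t)|$. Hence $|e(t)|\le8$, which proves (ii).

\emph{Proof of (iii).} Fix an online policy, and let $s_{ij}$ be the time at which it starts DA $(i,j)$. Say that this DA \emph{stops} at $s_{ij}+l_j$. In both the actual and the relaxed schedule, all starts lie in $[-K,2K]$ and all stops are later than $2K$. Thus, for $t\le2K$, the difference $e(t)-e(t-1)$ is the actual minus the relaxed number of starts at $t$, and $e(2K)=0$. For $t>2K$, the difference $e(t-1)-e(t)$ is the actual minus the relaxed number of stops at $t$.

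We first bound the number $D$ of DAs with $s_{ij}\notin\{-i,\beta_i\}$. Define $\phi$ on $\{-K,\dots,2K\}$ as follows. For $s\le0$, let $\phi(s)=-s$. For each $i$, let $\phi(\beta_i)=i$, and let $\phi=i-1$ at the other point of $\{2i-1,2i\}$. Consecutive values of $\phi$ differ by at most $2$. On $[-i,2i]$, the integer-valued function $\phi$ is at most $i$, with equality exactly at $-i$ and $\beta_i$. These are the two times that the relaxed policy uses. Summation by parts, with $e(-K-1)=e(2K)=0$, gives
\begin{equation}\label{eq:D}
\begin{aligned}
D\le\sum_{i,j}\big(i-\phi(s_{ij})\big)&=-\sum_{s=-K}^{2K}\phi(s)\big(e(s)-e(s-1)\big)\\
&=\sum_{s=-K}^{2K-1}e(s)\big(\phi(s+1)-\phi(s)\big)\le2\sum_{s<2K}|e(s)|.
\end{aligned}
\end{equation}

Next, let $\xi_{ij}=1/2$ if $s_{ij}=-i$, and $\xi_{ij}=-1/2$ otherwise. Consider the modified schedule that starts DA $(i,j)$ at $-i$ if $\xi_{ij}=1/2$, and at $\beta_i$ otherwise. Its number of stops at $\tau$, minus the relaxed number, is
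\[
z(\tau)=\sum_{i,j}\xi_{ij}\big(\one\{\tau=-i+l_j\}-\one\{\tau=\beta_i+l_j\}\big).
\]
The modified and actual schedules differ in $D$ DAs, and moving one DA changes the stop counts by $2$ in $\ell_1$ norm. With \eqref{eq:D}, this gives
\begin{equation}\label{eq:z}
\|z\|_1\le\sum_{\tau>2K}|e(\tau-1)-e(\tau)|+2D\le2\sum_{t\ge2K}|e(t)|+4\sum_{t<2K}|e(t)|\le4\|e\|_1 .
\end{equation}

We now bound $E\|z\|_1$ from below. The array $\xi$ is determined by time $-1$, so it is independent of $\beta$. Condition on $\xi$. For $k\in\{2,\dots,2K\}$, let $n_k$ be the number of pairs $(i,j)$ with $i+j=k$, and take $\tau\in\{3K+2k-1,\,3K+2k\}$. The event $\tau=\beta_i+l_j$ has probability $1/2$ if $i+j=k$, and is impossible otherwise. The $n_k$ pairs have distinct indices $i$, so these events are independent. Hence $z(\tau)$ is distributed as $c+S/4$, where $c$ is a constant and $S$ is a sum of $n_k$ independent uniform signs.

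By symmetry of $S$, we have $E|c+S/4|\ge E|S|/4$. By H\"older's inequality and $E[S^4]\le3n_k^2$,
\[
E|S|\ge\frac{(E[S^2])^{3/2}}{(E[S^4])^{1/2}}\ge\sqrt{n_k/3}.
\]
Since $n_k\le K$ and $\sum_kn_k=K^2$, we have $\sum_k\sqrt{n_k}\ge K^{3/2}$. Summing over $k$ and over both values of $\tau$ gives $E\|z\|_1\ge K^{3/2}/(2\sqrt3)$. The block has $8K$ timeslots, so \eqref{eq:z} and the Cauchy--Schwarz inequality yield
\[
E\|e\|_2^2\ge\frac{(E\|e\|_1)^2}{8K}\ge\frac{1}{8K}\cdot\frac{K^3}{192}=\frac{K^2}{1536}.
\]
There are at least $T/(16K)$ blocks. Therefore $E[V(y)]\ge K/24576\ge2^{-15}K$.
\end{IEEEproof}

\begin{remark}
The relaxed policy in this proof is a run of the controller \eqref{eq:mpc}, for a suitable choice among optimal plans. Indeed, at time $t$ take $p_n$ to be the conditional expectation of the final relaxed profile of DA $n$, and take $q$ to be that of the traffic of future arrivals. This plan is feasible and flat, hence optimal. So the example satisfies valley filling in the stronger sense that every plan is flat.\hfill$\Box$
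\end{remark}

\subsection{Optimality of the Constant for Single-Rate Pools}

For widely separated durations, the bound $E[V(\hat d)]\le(R+\Gamma)/N^2$ is attained in the limit.

\begin{theorem}\label{thm:const}
Let $\gamma_1,\dots,\gamma_K>0$ and $\alpha<1$. There is a deterministic instance with $K$ single-rate pools of rates $\gamma_1,\dots,\gamma_K$ in which some relaxed schedule is flat, while every feasible schedule has $V(d)\ge\alpha R/N^2$. Hence the value $\kappa_l=1/4$ cannot be lowered in \eqref{eq:V}, in Corollary~\ref{cor:opt}, or in the bound on $E[V(\hat d)]$ in \eqref{eq:main}.\hfill$\Box$
\end{theorem}
\begin{IEEEproof}
Take an integer $m\ge2$, and let $T=2m^K$ and $b=0$. For each $k$, divide $\hT$ into consecutive windows of length $2m^k$, called $k$-windows. Each $k$-window has one DA of rate $\gamma_k$ and duration $m^k$, which may run anywhere inside it. Placing half of each DA in each half of its window gives a flat relaxed profile.

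Fix a feasible schedule, and let $e_k$ be the traffic of the $k$-th pool minus $\gamma_k/2$. Then $e_k$ takes the values $\pm\gamma_k/2$ and sums to zero on each $k$-window. Let $k<k'$. Inside a $k'$-window, $e_{k'}$ has at most two jumps, so it is constant on all but at most two of the $k$-windows there. Only these exceptional windows contribute to $\langle e_k,e_{k'}\rangle$. Thus
\[
|\langle e_k,e_{k'}\rangle|\le\frac{T}{2m^{k'}}\cdot2\cdot2m^k\cdot\frac{\gamma_k\gamma_{k'}}4=\frac T2\,m^{k-k'}\gamma_k\gamma_{k'} .
\]
For each $j\ge1$, we have $\sum_k\gamma_k\gamma_{k+j}\le\sum_k\gamma_k^2=4R$. It follows that
\[
V(y)=\frac1T\Big\|\sum_ke_k\Big\|_2^2\ge R-\sum_{k<k'}m^{k-k'}\gamma_k\gamma_{k'}\ge\Big(1-\frac4{m-1}\Big)R .
\]
Now take $m$ large.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:num}

Both examples are direct calculations, not simulations.

\subsection{The Threshold Rule}

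Consider a pool in which DA~1, of rate $2$, arrives at time $1$. DA~2, of rate $3$, arrives at time $2$ and has the earlier deadline. Let $w(1)=w(2)=1$. After the first timeslot, $v_1=1/2$ and $\varepsilon=\pm1$ with equal probability. In the second timeslot, $v_2$ rises to $1/3$. The threshold $\theta_2$ is drawn from $[0,1/2)$ if DA~1 is still waiting, and from $[1/2,1)$ if it has started. The error is then $1$, $-2$ or $0$, with probabilities $1/3$, $1/6$ and $1/2$. Its range has length $3$ and its variance is $1$. Independent thresholds would give a range of length $5$ and variance $3$.

\subsection{Size of the Bounds}

Take parameters similar to those of the experiments in \cite{ZC}: $T=96$, a common rate of $3$, and the durations $4,\dots,8$ in equal numbers. Then $R=5\cdot9/4=11.25$. The first term of \eqref{eq:old}, multiplied by $N^2$, is $1.125\,|\hN''|$. It exceeds $R$ by a factor of $15$ with $150$ discrete DAs, and by a factor of $1500$ with $15{,}000$.

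\section{Conclusion}\label{sec:concl}

We have shown that non-interruptible applications add at most $K\rho^2/N^2$ to the variance achievable by fractional online demand shaping, and that this order is optimal in the worst case. The upper bound holds for arbitrary rates and deadlines and for any fractional policy. The lower bound holds under valley filling and with known base traffic. Two questions remain. For pools with unequal rates, we know only that the best constant $\kappa_l$ lies between $1/4$ and $1$. Also, our scheme relies on randomization, and we do not know the best bound for deterministic policies against traffic that reacts to the schedule.

\end{document}
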